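# Faster Decoding and High-Accuracy Approximate Training of Linear Hidden Markov Models on Cyclic Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

A closed contour is described by a cyclic string, so a hidden Markov model for it has to account for every starting point. For a linear left-to-right model with $n$ states and a string of length $m\ge n$, Palazón-González, Marzal and Vilar compute the cyclic Viterbi score in $O(mn\log n)$ time. Their method does not cover the cyclic likelihood or Baum-Welch training, which remain cubic. We extend the divide-and-conquer approach to these sums. The likelihood is obtained with relative error $\varepsilon$, and all posterior state probabilities with additive error $\varepsilon$, in $O(mn\log^7(n/\varepsilon))$ time. We also compute the exact cyclic Viterbi score in $O(mn)$ time over any fixed alphabet. The algorithms are deterministic and allow arbitrary model parameters. Time is counted in exact arithmetic operations and comparisons.

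*Keywords:* Hidden Markov models, cyclic strings, Baum-Welch algorithm, Viterbi algorithm, total positivity.

## 1. Introduction

Shapes are often classified by turning their contours into strings and scoring these with hidden Markov models (HMMs) [1, 2]. A closed contour has no distinguished first point. Its description is therefore a cyclic string, and all of its shifts compete as explanations of the data.

With a linear left-to-right model of $n$ states, one shift of a string of length $m$ is processed in $O(mn)$ time. Processing the shifts separately costs $O(m^2n)$. In [1, Theorem 2 and Corollary 1], Palazón-González, Marzal and Vilar find the best alignment over all shifts in $O(mn\log n)$ time. They adapt the algorithm of Maes [3], in which one optimal path separates the remaining ones into two groups.

For special costs, such as those of the longest common subsequence, cyclic alignment takes $O(mn)$ time [4, 5]. Those algorithms need small integer weights, which an HMM does not provide. For real weights, the planar graph techniques of [6, 7] reduce the logarithmic factor of this kind of recursion to a doubly logarithmic one.

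All these methods look for a best path, whereas the likelihood and the Baum-Welch statistics are sums over all paths. It is pointed out in [1, Section 5] that the recursion is then unavailable, since there is no optimal path along which to divide. Cyclic Baum-Welch training accordingly has cubic cost in [1], and the Viterbi score stands in for the likelihood. Fast multiplication of transfer matrices would give $mn^{\omega-1+o(1)}$ operations, where $\omega$ is the matrix multiplication exponent. Even with the recently announced $\omega\le 9/4$ [8], this bound exceeds $mn$ by a power of $n$.

How much does an unknown starting point really have to cost? We prove three bounds for linear models, in exact arithmetic.

- The cyclic likelihood, with relative error $\varepsilon$, takes $O(mn\log^3n\,(\log^2n+\log(1/\varepsilon))^2)$ time. When it is positive, the same time gives all posterior state probabilities with additive error $\varepsilon$.
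- The likelihoods of all $m$ shifts, each with relative error $\varepsilon$, take the same time with $\log m$ in place of $\log n$.
- The exact cyclic Viterbi score over an alphabet of $\sigma\ge2$ symbols takes $O(mn(1+\log\log\min(n,\sigma)))$ time. This is $O(mn)$ for a fixed alphabet.

For the sums, we divide along the median of a random path. Starting points whose paths rarely meet that random path are passed to the two halves. The others form a bounded totally nonnegative matrix, whose diagonal we recover from a few forward and backward passes.

Section 2 fixes the notation. Section 3 states the problem on a trellis and proves a non-crossing property for sums. Section 4 develops the matrix tools. Evaluation and training are treated in Section 5, and decoding in Section 6. Section 7 compares the costs, and Section 8 discusses the limits of the results.

## 2. Linear Hidden Markov Models

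We use the models of [1, Section 5].

**Definition 1.** *A* linear HMM *$\lambda$ has emitting states $1,\dots,n$ and a non-emitting final state $n+1$. It starts in state 1. State $i$ emits a symbol $v$ with probability or density $b_i(v)$, and then stays with probability $a_{ii}$ or advances with probability $a_{i,i+1}$.*

Let $x=x_1\dots x_m$, with $m\ge n\ge2$, and let $\rho^s(x)=x_{s+1}\dots x_mx_1\dots x_s$. A *cyclic alignment* is a shift $s\in\{0,\dots,m-1\}$ together with a state sequence that emits $\rho^s(x)$ and then reaches the final state. Its weight is the product of its $m$ emission factors and $m$ transition factors. Put

$$Z_s=P(\rho^s(x)|\lambda),\qquad Z=\sum_{s=0}^{m-1}Z_s .$$

We want to compute three quantities:

- the *cyclic likelihood* $P([x]|\lambda)=Z/m$;
- when $Z>0$, the *posteriors* $\gamma_t(i)$, the fraction of $Z$ due to cyclic alignments in which position $t$ of $x$ is emitted by state $i$;
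- the *cyclic Viterbi score* $\hat P([x]|[\lambda])$, the largest weight of a cyclic alignment [1, Lemma 1].

Arithmetic operations, comparisons and evaluations of $b_i(x_t)$ are exact and have unit cost. Logarithms are to base 2, and $0<\varepsilon\le1/4$.

We may assume that all factors are positive. To see this, choose $0<w_-\le1\le w_+$ so that every positive factor lies in $[w_-,w_+]$, and replace each zero factor by $\varepsilon(w_-/(2w_+))^{2m}$. There are at most $m2^m\le4^m$ cyclic alignments. Those that use a replaced factor weigh at most $\varepsilon w_-^{2m}$ in total, while every other one weighs at least $w_-^{2m}$.

Hence positive likelihoods change by a relative error of at most $\varepsilon$, posteriors change by at most $\varepsilon$, and a positive Viterbi score does not change. Likelihoods and scores that were zero are recognized by comparing their estimates with $w_-^{2m}/2$. Dividing $\varepsilon$ by 3 absorbs the extra error. Our algorithms do not need the factors to sum to one.

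## 3. Defining the Problem on a Trellis

### 3.1. Ordered Trellises

Either the string or the model can be doubled to represent all shifts [1]. One definition covers both graphs.

**Definition 2.** *An* ordered trellis *is an acyclic digraph with in- and out-degrees at most 2 and positive weights on its vertices and edges. Its vertices are divided into a sequence of linearly ordered layers. Each edge goes to a later vertex of the same layer or to the next layer. There are sources $p_1<\dots<p_M$ in the first layer and sinks $q_1<\dots<q_M$ in the last, and each $q_s$ is reachable from $p_s$. The following* order property *holds: if two source-to-sink paths are vertex-disjoint, then in every layer the one with the smaller source lies entirely before the other.*

The weight of a path is the product of its vertex and edge weights. Let $A_{su}$ be the total weight of the paths from $p_s$ to $q_u$.

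The *string trellis* has vertices $(t,i)$, for $1\le t<2m$ and $1\le i\le n$, of weight $b_i(x_t)$. Positions of $x$ are taken modulo $m$. The edges from $(t,i)$ to $(t+1,i)$ and $(t+1,i+1)$ have weights $a_{ii}$ and $a_{i,i+1}$. Layer $i$ is ordered by $t$. With $p_s=(s,1)$ and $q_s=(s+m-1,n)$, we have $M=m$ and

$$Z_{s-1}=a_{n,n+1}A_{ss}. \tag{1}$$

A path occupies an interval in each layer. Of two disjoint paths, the one that enters a layer first also leaves it before the other enters. It therefore enters the next layer first, and the order property follows by induction.

The *model trellis* has vertices $(t,j)$, for $0\le t\le m$ and $1\le j\le2n$, where state $j>n$ is a copy of state $j-n$. Edges and weights are as before, except that vertices with $t=0$ have weight 1. Layer $t$ is ordered by $j$. We take $p_s=(0,s)$ and $q_s=(m,s+n)$, so $M=n$. The order property holds because the difference between the states of two paths changes by at most one at each step.

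A path from $p_s$ to $q_s$ has exactly one edge of the form $(t,n)\to(t+1,n+1)$. Reading the path cyclically from that edge gives an alignment of $\rho^t(x)$. This is a weight-preserving bijection onto the cyclic alignments.

In any ordered trellis, let $T_v$ be the total weight of the paths from $p_s$ to $q_s$ through the vertex $v$, summed over $s$. In the model trellis,

$$Z=\operatorname{tr}A,\qquad \gamma_t(i)=\frac{T_{(t,i)}+T_{(t,i+n)}}{\operatorname{tr}A}. \tag{2}$$

### 3.2. A Non-crossing Property for Sums

A *region* $\Omega$ consists of an interval of each layer. Let $A^\Omega$ count only the paths inside $\Omega$. If no interval is empty, a forward or backward pass multiplies $A^\Omega$ or its transpose by a vector in $O(|\Omega|)$ time. Sources and sinks outside $\Omega$ are ignored.

We use the Karlin-McGregor and Lindström-Gessel-Viennot formula [9–11]. It expresses a minor of $A^\Omega$ as the sum of the weights of the vertex-disjoint path systems joining its sources to its sinks, each signed by the permutation it induces. By the order property, only the identity occurs. So $A^\Omega$ is *totally nonnegative*: all its minors are nonnegative.

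Fix $\Omega$, an interval $I$ of indices with $A^\Omega_{ss}>0$, and $c\in I$. Draw a path $Q$ from $p_c$ to $q_c$ in $\Omega$, with probability proportional to its weight. Let $\mu_i$ be a median of the vertex at which $Q$ enters layer $i$. One forward and one backward pass give the distributions of these vertices, and so all the medians.

Let $\Omega^-$ and $\Omega^+$ be the parts of $\Omega$ strictly before and strictly after the medians. Define

$$\chi(s)=\frac{A^\Omega_{sc}A^\Omega_{cs}}{A^\Omega_{ss}A^\Omega_{cc}}\qquad(s\in I).$$

**Lemma 1.** *(a) If $s<c$, then $A^{\Omega^-}_{ss}\ge(1-2\chi(s))A^\Omega_{ss}$. If $s>c$, the same holds with $\Omega^+$.*

*(b) For $0<\delta\le1$, the set $J=\{s\in I:\chi(s)\ge\delta\}$ is an interval containing $c$. The matrix*

$$B_{su}=\delta\,\frac{A^\Omega_{su}A^\Omega_{cc}}{A^\Omega_{sc}A^\Omega_{cu}}\qquad(s,u\in J) \tag{3}$$

*is totally nonnegative, its entries lie in $[0,1]$, and $B_{ss}\ge\delta$.*

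**Proof:** We omit the superscript $\Omega$.

(a) Let $s<c$, and draw a path $P$ from $p_s$ to $q_s$ in the same way as $Q$, independently. The disjoint pairs have total weight $A_{ss}A_{cc}-A_{sc}A_{cs}$. So $P$ and $Q$ meet with probability $\chi(s)$.

Suppose that $P$ is not contained in $\Omega^-$. Then it has a vertex at or after $\mu_i$ in some layer $i$. Given $P$, the path $Q$ enters that layer at or before $\mu_i$ with probability at least $1/2$. In that event the order property forces the paths to meet. Thus $\Pr(P\not\subseteq\Omega^-)\le2\chi(s)$. The case $s>c$ is symmetric.

(b) Let $s\le u\le c$ and $\chi(s)>0$. The $2\times2$ minors give

$$A_{su}A_{uc}\ge A_{sc}A_{uu},\qquad A_{ss}A_{cu}\ge A_{su}A_{cs},$$

and the same inequalities for the transpose. The first inequality and its transpose show that $A_{uc}$ and $A_{cu}$ are positive, so formula (3) makes sense for these indices. The inequalities then say that $B_{su}$ and $B_{us}$ lie in $[B_{uu},B_{ss}]$.

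Since $B_{ss}=\delta/\chi(s)$, we get $\chi(u)\ge\chi(s)$, and these entries are at most 1 when $s\in J$. The same reasoning applies to $c\le u\le s$. If $c$ lies between $s$ and $u$, then $A_{su}A_{cc}\le A_{sc}A_{cu}$, so $B_{su}\le\delta$. Finally, $\chi\le1$ gives $B_{ss}\ge\delta$, and positive scaling of rows and columns preserves total nonnegativity. □

Indices outside $J$ can thus be sent to disjoint regions at a small loss. For the indices in $J$, it suffices to approximate the diagonal of $B$ with a small additive error.

## 4. The Diagonal of a Totally Nonnegative Matrix

The set $J$ may be large, so we cannot afford one pass for each diagonal entry. This section recovers all of them from polylogarithmically many products with vectors. We write $|X|$ for the largest modulus of an entry of $X$.

### 4.1. Opposite Minors

Inequalities between products of minors are a classical subject (see [12]), and part (a) of the next lemma is standard. We prove both parts from Dodgson's identity. For sets of indices, $I<I'$ means $\max I<\min I'$.

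**Lemma 2.** *Let $B$ be totally nonnegative with entries in $[0,1]$.*

*(a) A minor does not decrease when its first row and column, or its last row and column, are deleted. In particular, every minor is at most 1.*

*(b) If $I<I'$ are sets of $k\ge2$ rows and $J<J'$ are sets of $k$ columns, then*

$$\Delta:=\det B[I,J']\,\det B[I',J]\le2^{-k^2/8}.$$

**Proof:** Every square totally nonnegative matrix is a limit of matrices whose minors are all positive (Whitney's theorem, see [13]). By rescaling and continuity, we may assume that all minors are positive.

Let $Y$ be a square submatrix of order $l$. Write $D(i,j,r)$ for its contiguous minor of order $r$ with upper left corner $(i,j)$, and put $D(i,j,0)=1$. For $1\le r<l$ and $1\le i,j\le l-r$, define

$$f(i,j,r)=\frac{D(i,j+1,r)D(i+1,j,r)}{D(i,j,r)D(i+1,j+1,r)},\qquad g(i,j,r)=\frac{D(i,j,r+1)D(i+1,j+1,r-1)}{D(i,j,r)D(i+1,j+1,r)}.$$

Dodgson's identity states that $f+g=1$. Hence $f,g\le1$ and $fg\le1/4$. Denote the four corner minors of order $r$ by $NW_r$, $NE_r$, $SW_r$ and $SE_r$. Telescoping gives

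$$\prod_{i,j}f(i,j,r)=\frac{NE_r\,SW_r}{NW_r\,SE_r}, \tag{4}$$

$$\prod_r g(1,1,r)=\frac{\det Y}{Y_{11}D(2,2,l-1)},\qquad \prod_{i,r}g(i,i,r)=\frac{\det Y}{\prod_iY_{ii}}. \tag{5}$$

The first identity of (5) proves (a) for the first row and column. Reversing the order of both rows and columns gives the other case.

For (b), let $I_0$ and $J_0'$ be the first $r$ elements of $I$ and $J'$. Let $I_0'$ and $J_0$ be the last $r$ elements of $I'$ and $J$. Applying (4) to $B[I_0\cup I_0',J_0\cup J_0']$, and then using (a), we obtain

$$\det B[I_0,J_0]\det B[I_0',J_0']\ \ge\ \det B[I_0,J_0']\det B[I_0',J_0]\ \ge\ \Delta .$$

Now take $Y=B[I,J]$. Since minors are at most 1, we have shown that $NE_r\ge\Delta$ for $1\le r\le k$. Exchanging "first" and "last" gives $SW_r\ge\Delta$.

By (4), the product of all the values $f$ of $Y$ is at least $\Delta^{2(k-1)}$. Group the values $g$ according to $j-i$. Each of the $2k-3$ groups is the second product of (5) for an upper right or lower left corner of $Y$, so its product is at least $\Delta$. There are $(k-1)k(2k-1)/6$ triples $(i,j,r)$. As $\Delta\le1$,

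$$\Delta^{4(k-1)}\le\prod fg\le4^{-(k-1)k(2k-1)/6}.$$

Thus $\Delta\le2^{-k(2k-1)/12}\le2^{-k^2/8}$. □

### 4.2. Skeletons

A block without large minors can be approximated from a few of its rows and columns. We select them by local maximization of a determinant, an idea taken from [14, 15].

**Definition 3.** *A* skeleton *of size $r$ of a matrix $X$ is a set $R$ of $r$ rows and a set $C$ of $r$ columns such that $X_{RC}=X[R,C]$ is invertible. With $X_R$ the chosen rows and $X_C$ the chosen columns, put*

$$G=X_{RC}^{-1},\qquad U=X_CG,\qquad V=GX_R,\qquad S=X-X_CGX_R .$$

*We call $S$ the* residual. *Given a threshold $\tau>0$, the skeleton is* $K$-stable *if $|U|$, $|V|$ and $\tau|G|$ are at most $K$. The empty skeleton is allowed and has residual $X$.*

By Cramer's rule and the Schur complement formula, each nonzero entry of these four matrices is, up to sign, a minor divided by $\det X_{RC}$. For $G$ that minor has a row and a column deleted. For $U$ it has a row exchanged, and for $V$ a column exchanged. For $S$ it has a row and a column added.

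**Lemma 3.** *Let $X$ and $X'$ be complex matrices with at most $M$ rows and at most $M$ columns. Let $(R,C)$ be a $K$-stable skeleton of $X$ of size $r$, with $K\ge1$. If $|X'-X|\le e\le\tau/(4M^2K)$, then $(R,C)$ is a $2K$-stable skeleton of $X'$, and*

$$|S'-S|\le6M^2K^2e,\qquad|\det X'_{RC}|\ge2^{-r}|\det X_{RC}|.$$

**Proof:** Let $E=X'-X$. The absolute row sums of $GE_{RC}$ are at most $M^2Ke/\tau\le1/4$. Since $X'_{RC}=X_{RC}(\mathrm{Id}+GE_{RC})$, the determinant bound follows, and $|G'|\le2K/\tau$.

Put $H=E-UE_R$, so that $|H|\le2MKe$. Using $X_C=UX_{RC}$ and $S'_R=0$, we find

$$U'-U=H_CG',\qquad S'=S'-US'_R=S+H-H_CV'.$$

The first identity gives $|U'-U|\le4M^2K^2e/\tau\le K$. By transposition, $|V'-V|\le K$. The second then gives $|S'-S|\le2MKe+4M^2K^2e\le6M^2K^2e$. □

Total nonnegativity fixes the signs of the residual. A single product with a vector can therefore test all of its entries.

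**Lemma 4.** *Let $X$ be a totally nonnegative $M_1\times M_2$ matrix with entries in $[0,1]$, where $M_1,M_2\le M$. Let $0<\tau\le1$ and $k\ge1$. Suppose that $Xz$ and $X^{\mathsf T}z$, for $|z|\le1$, are available with entrywise error at most $e=\tau/(1000M^2)$. There is a search with two possible outcomes:*

- *it* succeeds, *and returns a 4-stable skeleton of size less than $k$ with $|S|\le5M\tau$;*
- *it* fails, *and then $X$ has a minor of order $k$ that is at least $(\tau/2)^k$.*

*It takes $O(k\log(2k/\tau))$ rounds, each with $O(1)$ products and $O((M_1+M_2)k^2)$ other operations.*

**Proof:** Rows and columns are read through products with unit vectors. Let $\tilde X$ hold the first value obtained for each entry read so far, and the true value elsewhere. Thus $|\tilde X-X|\le e$ at all times.

We keep a skeleton of $\tilde X$, initially empty, whose rows and columns have been read. With $r$ its size, let $\Phi=|\det\tilde X_{RC}|/\tau^r$. Initially $\Phi=1$. A round proceeds as follows.

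1. If an entry of $\tilde U$, $\tilde V$ or $\tau\tilde G$ has modulus greater than 2, make the corresponding exchange or deletion and end the round. This at least doubles $\Phi$.

2. Otherwise the skeleton is 2-stable for $\tilde X$. By Lemma 3 it is 4-stable for $X$, with $|S-\tilde S|\le24M^2e$ and $\det X_{RC}\ge(\tau/2)^r$. If $r=k$, report failure.

3. Let $z_u=(-1)^{\#\{c\in C:\,c>u\}}$. For $s\notin R$ and $u\notin C$,
$$S_{su}=(-1)^{\#\{i\in R:\,i>s\}}\,z_u\,\frac{\det X[R\cup\{s\},C\cup\{u\}]}{\det X_{RC}},$$
and the other entries of $S$ vanish. Hence $|(Sz)_s|=\sum_u|S_{su}|$. Request $Xz$ and subtract $\tilde X_C\tilde G\tilde X_Rz$. The resulting vector $y$ satisfies
$$|y-Sz|\le e+M(e+24M^2e)\le M\tau .$$
If $|y|\le4M\tau$, then $|S|\le5M\tau$, and we return the skeleton.

4. Otherwise read a row $s$ with $|y_s|>4M\tau$. Then $\sum_u|S_{su}|>3M\tau$, so some entry has $|S_{su}|>3\tau$. Reading the row does not change $\tilde U$, $\tilde V$ or $\tilde G$, so $|S-\tilde S|\le24M^2e\le\tau$ still holds. We can therefore find a column $u$ with $|\tilde S_{su}|\ge2\tau$. Add $s$ and $u$ to the skeleton. This at least doubles $\Phi$.

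Since $r\le k$ and $|\tilde X|\le2$, we always have $\Phi\le(2k/\tau)^k$. This bounds the number of rounds. The matrices $\tilde G$, $\tilde U$ and $\tilde V$ can be recomputed in each round within the stated cost. □

### 4.3. Recovering the Diagonal

We apply the search level by level and subtract the blocks already approximated. This is the peeling scheme of Lin, Lu and Ying [16], whose errors are analysed for a fixed partition in [17]. Here the partition is found during the computation.

To obtain posteriors later, we need the result to survive certain perturbations. Call a complex matrix $B'$ *close* to $B$ if every minor of $B'$ has modulus between $1/2$ and $3/2$ times the corresponding minor of $B$. By a *program* we mean a fixed sequence of arithmetic operations, matrix inversions, and products of the input matrix or its transpose with vectors.

**Lemma 5.** *Let $B$ be totally nonnegative of order $M'\le M$, with entries in $[0,1]$ and $M\ge2$. Let $0<\eta\le1/2$ and $\Lambda=\log^2M+\log(1/\eta)$. With $O(\Lambda^2\log^2M)$ products by $B$ or $B^{\mathsf T}$ and $O(M'\Lambda^4\log^2M)$ other operations, we can build a program whose cost is within the same bounds. On every input $B'$ close to $B$, its inversions are defined and it returns the diagonal of $B'$ with entrywise error at most $\eta$.*

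**Proof:** Set

$$h=\lceil\log M\rceil+1,\qquad\tau_\ell=\frac{\eta}{16M}(16000M^4)^{\ell-h},\qquad k=16\lceil\log(2/\tau_1)\rceil+2 .$$

Then $k=O(\Lambda)$. Before each level $\ell=1,\dots,h$, the matrix is partitioned into *open* and *closed* blocks, with two invariants.

- The open blocks have pairwise disjoint row intervals and pairwise disjoint column intervals.
- For every $B'$ close to $B$, the program built so far approximates each closed block of $B'$ with error at most $16M\tau_{\ell-1}$, in factored form of rank less than $k$.

Initially the whole matrix is one open block. Empty blocks are discarded.

*Simultaneous products.* Suppose that each open block requests the product of one of its sub-blocks with a vector whose entries have modulus at most 1. Pad the vectors with zeros and join them. Multiply by the whole matrix, and subtract the contribution of the approximated closed blocks. This answers every request with error at most

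$$e=16M^2\tau_{\ell-1}=\tau_\ell/(1000M^2).$$

Transposed products are handled in the same way. The searches of Lemma 4, with threshold $\tau_\ell$, can therefore run in all open blocks at once.

*Splitting a block.* On an open block with one row the search cannot fail, and we close the block. In any other open block, halve the rows. Let $X_b$ be the upper half restricted to the columns after $b$. Let $Y_b$ be the lower half restricted to the columns up to $b$.

If the search succeeds on the entire upper half, take $b$ just before the first column, so that $Y_b$ is empty. Otherwise we have a failing value of $b$ at the left end. We also have a successful value at the right end, where $X_b$ is empty. Bisection, keeping one value of each kind, finds $b$ such that the search succeeded on $X_b$ and failed on $X_{b-1}$. No monotonicity is needed for this.

The search must then succeed on $Y_b$. If it failed, both $X_{b-1}$ and $Y_b$ would have a minor of order $k$ that is at least $(\tau_1/2)^k$. Delete the first row and column of each. By Lemma 2(a) the minors do not decrease, and the upper one now uses only columns after $b$. Lemma 2(b) gives $(\tau_1/2)^{2k}\le2^{-(k-1)^2/8}$. This implies

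$$(k-1)^2\le16k\log(2/\tau_1)\le k(k-2),$$

which is impossible. We close $X_b$ and $Y_b$ and leave the other two quadrants open. The first invariant is preserved.

*Extending the program.* The blocks and their skeletons are now fixed. For each newly closed block, the program reads the skeleton's rows and columns by simultaneous products, taking the entries in $R\times C$ from the column readings. It then forms the factors of Definition 3. This needs $O(k)$ products per level.

Let $X'$ be such a block of a matrix $B'$ close to $B$. Quotients of minors grow in modulus by a factor of at most 3. So the skeleton is 12-stable for $X'$, with residual at most $15M\tau_\ell$. Apply Lemma 3 to $X'$ and the matrix obtained by substituting the readings into it. The inversion is defined, and the computed approximation differs from $X'$ by at most

$$e+15M\tau_\ell+864M^2e\le16M\tau_\ell .$$

This proves the second invariant. After level $h$ all blocks are closed, with error at most $16M\tau_h=\eta$. The diagonal is read from their factors.

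*Cost.* A level has $O(\log M)$ successive searches of $O(\Lambda^2)$ rounds each. A round costs $O(M'k^2)$ operations over all open blocks. Each row or column meets at most one closed block per level, so a subtraction costs $O(M'kh)=O(M'\Lambda^2)$. Multiplying by the $h$ levels gives the stated bounds. □

## 5. Cyclic Evaluation and Training

Figure 1 combines Lemmas 1 and 5. It uses the parameters

$$d=\lfloor\log M\rfloor+1,\qquad\delta=\frac{\varepsilon}{4d},\qquad\eta=\frac{\delta\varepsilon}{4}.$$

We write $w_v$ for the weight of the vertex $v$. The first call receives all indices and the whole trellis, and every $\hat T_v$ starts at zero.

> **Figure 1: Divide-and-conquer algorithm for the cyclic sums.**
>
> **procedure** Solve$(I,\Omega)$
>
> 1. If $I$ is empty, return. Let $c$ be a middle index of $I$.
> 2. Find $J=\{s\in I:\chi(s)\ge\delta\}$ by bisection on both sides of $c$.
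> 3. Build and run the program of Lemma 5 for the matrix (3), obtaining $\hat B_{ss}$ for $s\in J$.
> 4. For $s\in J$, output $\hat A_{ss}=\alpha_s\hat B_{ss}$, where $\alpha_s=A^\Omega_{sc}A^\Omega_{cs}/(\delta A^\Omega_{cc})$.
> 5. Regard $F=\sum_{s\in J}\hat A_{ss}$ as a function of the vertex weights, keeping the program, the scaling factors of (3) and the $\alpha_s$ fixed. For $v\in\Omega$, add $w_v\,\partial F/\partial w_v$ to $\hat T_v$.
> 6. Call Solve$(\{s\in I:s<\min J\},\Omega^-)$ and Solve$(\{s\in I:s>\max J\},\Omega^+)$.

Step 5 uses reverse-mode differentiation, which gives all partial derivatives of an arithmetic program at a constant multiple of its cost [18]. It is well known that the derivatives of an exact likelihood give the posteriors [19]. For an approximate likelihood this needs a proof, which is where close matrices are used.

**Theorem 1.** *Consider an ordered trellis with $N$ vertices and $M\ge2$ sources, and let $\Lambda=\log^2M+\log(1/\varepsilon)$. The algorithm of Figure 1 runs in $O(N\Lambda^2\log^3M+M\Lambda^4\log^2M)$ time. For every index $s$ and vertex $v$,*

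$$|\hat A_{ss}-A_{ss}|\le\varepsilon A_{ss},\qquad|\hat T_v-T_v|\le\varepsilon\operatorname{tr}A .$$

**Proof:** The recursion has at most $d$ levels, and the sets $J$ of its calls partition the indices. By Lemma 1(a) and induction, every call satisfies

$$A_{ss}\ge A^\Omega_{ss}\ge(1-2\delta)^dA_{ss}\ge(1-\varepsilon/2)A_{ss}>0\qquad(s\in I). \tag{6}$$

*Values.* By Lemma 1(b), Lemma 5 applies to $B$, and $\alpha_s=A^\Omega_{ss}/B_{ss}\le A_{ss}/\delta$. Thus

$$|\hat A_{ss}-A^\Omega_{ss}|\le\eta\alpha_s\le\varepsilon A_{ss}/4.$$

Together with (6), this proves the first bound.

*Derivatives.* Fix a call and a vertex $v\in\Omega$, and put $W=\sum_{s\in J}A_{ss}$. Let $T$ be the total weight of the paths from $p_s$ to $q_s$, over $s\in J$, that stay in $\Omega$ and visit $v$.

Multiply $w_v$ by $1+\theta$, where $\theta$ is complex and $|\theta|\le1/2$. A vertex-disjoint path system uses $v$ at most once. So each minor $D$ of $A^\Omega$ becomes $D+\theta D_v$ with $0\le D_v\le D$. As the scaling factors are fixed, the resulting matrix $B(\theta)$ is close to $B$.

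By Lemma 5, $F(\theta)$ is a rational function with no pole in this disc, and

$$\Bigl|F(\theta)-\sum_{s\in J}A^\Omega_{ss}-\theta T\Bigr|\le\varepsilon W/4\qquad(|\theta|\le1/2).$$

Cauchy's estimate gives $|F'(0)-T|\le\varepsilon W/2$, and $F'(0)$ is the quantity added in step 5.

By (6), the paths with indices in $J$ that leave $\Omega$ weigh at most $\varepsilon W/2$. So this call estimates the contribution of $J$ to $T_v$ with error at most $\varepsilon W$. The same is true for $v\notin\Omega$, where nothing is added. Summing over the calls proves the second bound.

*Time.* Evaluating $\chi(s)$ takes two passes, and a product with $B$ or its transpose takes one. Since $\log(1/\eta)=O(\Lambda)$, steps 1–4 cost

$$O(|\Omega|\Lambda^2\log^2M+|J|\Lambda^4\log^2M).$$

For step 5, expand the products into passes and the inversions into Gaussian eliminations, with pivots chosen at the given weights. This is an arithmetic program for $F$ near those weights, so its derivatives cost the same up to a constant factor. Step 6 needs two more passes. The regions at one level of the recursion are disjoint, and the sizes $|J|$ sum to $M$. The time bound follows. □

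**Theorem 2.** *Let $\lambda$ be a linear HMM with $n\ge2$ states, let $x$ have length $m\ge n$, and let $0<\varepsilon\le1/4$. The following can be computed deterministically.*

*(a) The cyclic likelihood with relative error $\varepsilon$ and, if it is positive, every $\gamma_t(i)$ with additive error $\varepsilon$, in time*

$$O\bigl(mn\log^3n\,(\log^2n+\log(1/\varepsilon))^2\bigr).$$

*(b) All the values $P(\rho^s(x)|\lambda)$, each with relative error $\varepsilon$, in time*

$$O\bigl(mn\log^3m\,(\log^2m+\log(1/\varepsilon))^2\bigr).$$

**Proof:** Use the model trellis and (2) for (a), and the string trellis and (1) for (b). Both have $N=O(mn)$. The estimates of Theorem 1 change the quotient in (2) by at most $3\varepsilon/(1-\varepsilon)\le4\varepsilon$, so it suffices to divide $\varepsilon$ by a constant.

If $n\ge\Lambda^2$, the second term in the cost of Theorem 1 is dominated by the first. If $n<\Lambda^2$, we compute exactly in $O(mn^2)=O(mn\Lambda^2)$ time instead. For (a), this takes one forward and one backward pass for each of the $n$ sources. For (b), every path from $p_s$ to $q_s$ contains exactly one vertex $(m,i)$. One backward and one forward pass from each of these $n$ vertices give all the $A_{ss}$. □

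**Corollary 1.** *Consider $L$ cyclic strings of length at most $m$, each with positive likelihood under a linear HMM. One cyclic Baum-Welch iteration can be carried out in*

$$O\bigl(Lmn\log^3n\,(\log^2n+\log(m/\varepsilon))^2\bigr)$$

*time, with additive error at most $\varepsilon$ in every re-estimated transition probability and discrete emission probability. For one Gaussian per state and observations scaled to $[-1,1]$, the same holds for the re-estimated first and second moments.*

**Proof:** Let $N_i=\sum_{l,t}\gamma^{(l)}_t(i)$. Every alignment visits state $i$ and advances from it exactly once. Hence $N_i\ge L$, and the new transition probabilities are $L/N_i$ and $1-L/N_i$. The other quantities have the form

$$\frac1{N_i}\sum_{l,t}\gamma^{(l)}_t(i)\,\varphi(x^{(l)}_t),\qquad|\varphi|\le1 .$$

Apply Theorem 2(a) with accuracy $\varepsilon/(4m)$, and replace negative estimates by zero. Each numerator and denominator changes by at most $\varepsilon N_i/4$. Each quotient therefore changes by at most $(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$. □

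## 6. Cyclic Decoding

For the Viterbi score, we run Maes' recursion on blocks of symbols. Matrices of best scores across a block come from [20]. Sharing work between repeated substrings was used for alignment in [21] and for HMMs in [22]. Over a fixed alphabet, the saving is enough to pay for every level of the recursion.

Extend the model trellis periodically to all integer states. For a word $y$ of length $\ell$, let $D_y[j,j']$ be the largest weight of a path that leaves state $j$, emits $y$ in its next $\ell$ vertices and ends in state $j'$. This is defined in the band $0\le j'-j\le\ell$. By periodicity it is stored in $O(n\ell)$ space.

At distance $g$ outside the band, put $D_y[j,j']=\kappa^{g^2}$, where $\kappa$ is a formal positive infinitesimal. Values $c\kappa^e$ are stored as pairs, and are multiplied and compared in constant time.

**Lemma 6.** *If $j<l$ and $j'<l'$, then $D_y[j,j']\,D_y[l,l']\ge D_y[j,l']\,D_y[l,j']$.*

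**Proof:** If both entries on the right are in the band, their optimal paths start in one order and end in the other. They share a vertex, and exchanging their tails proves the inequality.

Otherwise, the squared distance to $[0,\ell]$ is convex and not affine on $[j'-l,\ l'-j]$. The numbers $j'-j$ and $l'-l$ are interior to this interval and have the same sum as its endpoints. So the exponent of $\kappa$ is strictly smaller on the left. □

The SMAWK algorithm [23] finds all column maxima of an $a\times b$ positive matrix satisfying this inequality in $O(a+b)$ time. Scaling rows preserves the inequality. Therefore a $(\max,\times)$ product of a vector with an $a\times b$ submatrix of $D_y$ costs $O(a+b)$.

**Theorem 3.** *Let $\lambda$ be a linear HMM with $n\ge2$ states, and let $x$ be a string of length $m\ge n$ over $\{1,\dots,\sigma\}$, with $\sigma\ge2$. The exact cyclic Viterbi score and an optimal cyclic alignment can be computed in*

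$$O\bigl(mn(1+\log\log\min(n,\sigma))\bigr)$$

*time. In particular, $O(mn)$ time suffices for a fixed alphabet.*

**Proof:** Let $r$ be the least power of two with $r\ge\log n$.

*Tables.* For $\ell=1,2,4,\dots,r$, cut $x$ into consecutive blocks $y$ of length $\ell$, ignoring the remainder, and compute their matrices $D_y$. For $\ell>1$, a row of $D_y$ is the product of a row of the matrix for the first half of $y$ with a submatrix for the second half. Its dimensions are $O(\ell)$, so one matrix costs $O(n\ell)$.

If $\sigma^\ell\le\sqrt m$, we compute one matrix for every possible word and locate the blocks by their base-$\sigma$ codes. All such lengths together cost $O(m+nr\sqrt m)=O(mn)$.

For each remaining length we compute one matrix per block, in $O(mn)$ total time. These lengths satisfy

$$\frac{\log m}{2\log\sigma}<\ell\le2\log n\le2\log m .$$

So there are $O(1+\log\log\min(n,\sigma))$ of them.

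*Recursion.* Cut $x$ into blocks of length $r$ followed by fewer than $r$ single symbols. Call the pieces $y_1,\dots,y_K$, so that $K\le m/r+r$. A *route* for $s$ is an integer sequence $P=(j_0,\dots,j_K)$ with $j_0=s$ and $j_K=s+n$. Its weight is $w(P)=\prod_iD_{y_i}[j_{i-1},j_i]$. An optimal route stays in the bands. By Section 3.1, the cyclic Viterbi score is the largest weight of a route with $1\le s\le n$.

For the coordinatewise minimum and maximum of two routes, Lemma 6 gives

$$w(P\wedge Q)\,w(P\vee Q)\ge w(P)\,w(Q).$$

If $P$ and $Q$ are optimal for $s<s'$, then $P\wedge Q$ and $P\vee Q$ are routes for $s$ and $s'$, so both are optimal. Now let $P_a\le P_b$ be optimal for $a<b$, and let $Q$ be optimal for an index $c$ between them. Then $(Q\vee P_a)\wedge P_b$ is optimal for $c$ and lies between $P_a$ and $P_b$. Successive SMAWK products therefore find an optimal route for $c$ between these two in time

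$$O\Bigl(\sum_{i=0}^K\bigl(P_b(i)-P_a(i)+1\bigr)\Bigr).$$

Compute $P_1$ in $O(Kn)$ time, put $P_{n+1}=P_1+n$, and bisect recursively. At one level there are at most $n$ calls, and their widths $P_b(i)-P_a(i)$ sum to at most $n$ for each $i$. The whole recursion costs

$$O(Kn\log n)=O(mn+n\log^2n)=O(mn).$$

Once the best $s$ is known, an ordinary Viterbi pass from $p_s$ to $q_s$ gives the alignment. □

Continuous observations are covered by treating every position as a different symbol. The resulting doubly logarithmic factor is essentially that of the techniques in [6, 7]. The gain of Theorem 3 over them is its dependence on the alphabet.

## 7. Comparison of Computational Costs

Table 1 collects the bounds in simplified form. One ordinary pass, with a known starting point, costs $O(mn)$.

**Table 1:** Time for linear HMMs on cyclic strings. Bounds containing $\varepsilon$ are for approximation with the errors stated in Theorem 2 and Corollary 1. The others are for exact computation.

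| Problem | Methods of [1] | This paper |
|---|---|---|
| Viterbi score, fixed alphabet | $O(mn\log n)$ | $O(mn)$ |
| Viterbi score, any emissions | $O(mn\log n)$ | $O(mn(1+\log\log n))$ |
| Cyclic likelihood | $O(m^2n)$ | $O(mn\log^7(n/\varepsilon))$ |
| Likelihood of every shift | $O(m^2n)$ | $O(mn\log^7(m/\varepsilon))$ |
| Baum-Welch iteration, $L$ strings | $O(Lm^2n)$ | $O(Lmn\log^7(m/\varepsilon))$ |

For $m=\Theta(n)$ and inverse-polynomial error, the last three problems take $n^2$ times a polylogarithmic factor per string. The exact method in the proof of Theorem 2 takes $O(n^3)$, and matrix multiplication gives $n^{\omega+o(1)}$. The dependence on the accuracy is only quadratic in $\log(1/\varepsilon)$.

## 8. Discussion

The divide-and-conquer method for cyclic strings does not depend on having an optimal path. For linear HMMs, an unknown starting point costs a constant factor in exact decoding over a fixed alphabet. It costs a polylogarithmic factor in high-accuracy evaluation and training.

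The results for sums are approximations, so the exact monotonicity of Baum-Welch is not asserted for the approximate iteration. The bounds count arithmetic operations, and we have not analysed floating-point error. The constants and logarithmic powers in Section 4 are large. We report no experiments and claim no practical gain at the string lengths used in [1].

We have not obtained $O(mn)$ decoding for arbitrary emissions. Our arguments also leave out Bakis topologies, where two paths can change order without sharing a vertex.
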